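\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{cite}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\supp}{\operatorname{supp}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Entropy power inequalities for integer-valued random fields on amenable groups, and zero divisors}
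\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy power inequality (EPI) of Haghighatshoar, Abbe and Telatar bounds $H(X+X')-H(X)$ from below by a positive function of $H(X)$, for i.i.d.\ integer-valued $X,X'$. Its conditional form gives such a bound for the entropy rates of stationary processes. We determine how far the inequality extends to stationary integer-valued fields, with finite entropy at each site, on a countable amenable group $\Gamma$. Let $r$ be the infimum of the von Neumann ranks of the nonzero elements of the group ring $\mZ[\Gamma]$. We prove that the least possible gap at entropy rate $c$ is within absolute constant factors of $\min\{c,r\}$, and that it tends to $r/2$ bits as $c\to\infty$. Thus there is an EPI on $\Gamma$ if and only if $r>0$, and its limiting constant is Shannon's $\frac12$ if and only if $\mZ[\Gamma]$ has no zero divisors. The lower bounds allow independent fields with different laws, each with its own side information. When $r>0$ and the rates are large compared with $r$, Shannon's inequality holds up to a factor $1-o(1)$ with $r$ in place of the dimension, and it fails with any larger number.
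\end{abstract}

\section{Introduction}

For independent random vectors $X,Y$ in $\mR^n$ with well-defined differential entropies, the EPI of Shannon and Stam \cite{shannon,stam} reads
\begin{align}\label{epi}
2^{\frac2n h_{\rm diff}(X+Y)}\ \ge\ 2^{\frac2n h_{\rm diff}(X)}+2^{\frac2n h_{\rm diff}(Y)} .
\end{align}
In particular, adding an independent copy raises the entropy by at least half a bit per dimension.

On the integers the gain has to depend on the entropy, since constants gain nothing. Tao \cite{tao} proved that $H(X+X')-H(X)\ge\frac12-o(1)$ for i.i.d.\ variables as $H(X)\to\infty$. Haghighatshoar, Abbe and Telatar \cite{hat} found a lower bound $g(H(X))$ that is positive at every positive entropy and tends to $\frac18\log_2e$. They also gave versions for summands with different laws and for conditional entropies. Madiman, Wang and Woo \cite{mww} developed rearrangement inequalities for the entropy of a sum. Using these, Wang \cite{wang} recently obtained the sharp limit $\frac12$ for summands with different laws, as conjectured by Gavalakis, Goh and Kontoyiannis \cite{ggk}.

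The conditional inequality of \cite{hat} also applies to sources with memory. The entropy rate $h(X)$ of a stationary process is the entropy of $X_0$ given the past, and $h(X+X')$ is at least the entropy of $X_0+X_0'$ given both pasts. So $h(X+X')-h(X)$ is bounded below by a positive function of $h(X)$. The same works for fields on $\mZ^d$, or on any amenable group with a left-invariant order, and the limit $\frac12$ can then be extracted from \cite{wang}. On a general amenable group the past must be defined by a random order \cite{kieffer}. That order is side information \emph{common} to the two summands, which the conditional inequality does not allow. One could average over it if the closure of the set of triples $(H(X+Y),H(X),H(Y))$ were convex, as conjectured in the arXiv version of \cite{hat}. That conjecture is false, for a simple reason given in Remark \ref{rem:convex}.

In this paper we find what happens on every countable amenable group $\Gamma$. The answer is governed by one algebraic invariant, the infimum $r$ of the ranks of the nonzero elements of $\mZ[\Gamma]$. At high entropy rates, $r$ plays the role of $n$ in \eqref{epi}. At every rate $c$, the least gap is of order $\min\{c,r\}$. For example, the limiting gap is $\frac12$ on the torsion-free but non-orderable Hantzsche--Wendt group and $\frac14$ on the infinite dihedral group, while on the lamplighter group there is no inequality at any rate. It follows that the inequality of \cite{hat} extends to all torsion-free countable amenable groups if and only if these groups satisfy Kaplansky's zero-divisor conjecture over $\mZ$. Our results do not assume that conjecture.

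The main outside tool is the entropic polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{ggmt}. We apply it through reduction modulo $2$, following Green, Manners and Tao \cite{gmt}. Links between zero divisors and the mean dimension of invariant linear spaces appear in \cite{elek,csc}. The work here is to extract such a space from an arbitrary random field with a small entropy gap, without losing a constant factor, and to construct fields that match the resulting bound. Section \ref{results} states the results, Section \ref{techniques} proves them from lemmas established in the appendices, and Section \ref{open} lists open problems.

{\bf Notation:} Entropies are in bits, $\log$ has base $2$, and $h_2$ is the binary entropy function. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum. Throughout, $\Gamma$ is a countable amenable group, possibly finite, with identity $e$. We fix a F{\o}lner sequence, that is, finite nonempty sets $F_n\subset\Gamma$ with $|F_nK\setminus F_n|/|F_n|\to0$ for every finite $K$. The letters $E,F$ denote finite nonempty subsets of $\Gamma$. A field $X=(X_x)_{x\in\Gamma}$ is stationary if $(X_{\gamma x})_x$ has the same law for every $\gamma\in\Gamma$. Its restriction to $F$ is $X_F$, and $X'$ is an independent copy. Elements of $\mZ[\Gamma]$ are finitely supported functions $a:\Gamma\to\mZ$, with translates $(\gamma a)(x)=a(\gamma^{-1}x)$.

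\section{Results}\label{results}

\begin{definition}
A \emph{source} $\bX=(X|U)$ consists of a $\mZ$-valued field $X$ and a field $U$ over a countable alphabet, jointly stationary, with $H(X_e|U_e)<\infty$. Its rate is
$$h(\bX)=h(X|U)=\lim_{n\to\infty}H(X_{F_n}|U_{F_n})/|F_n| .$$
We omit $U$ when it is constant. The sum of $\bX=(X|U)$ and $\bY=(Y|T)$ is $\bX+\bY=(X+Y|U,T)$, where the pairs $(X,U)$ and $(Y,T)$ are always taken to be independent.
\end{definition}

\begin{definition}
For $a\in\mZ[\Gamma]$, let $k_a(E)=\dim_\mQ\spn\{\gamma a:\gamma\in E\}$, and set
$$\rk(a)=\inf_E\frac{k_a(E)}{|E|},\qquad r=r(\Gamma)=\inf_{a\ne0}\rk(a)\in[0,1].$$
\end{definition}

The number $\rk(a)$ is the von Neumann rank of $a$ \cite{dm,elek}. We need this identification only in Corollary \ref{cor:ea}. Our first theorem holds at all rates.

\begin{thm}\label{thm:gap}
Suppose $r>0$. For any two sources on $\Gamma$, with $m=h(\bX)\vee h(\bY)$,
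$$h(\bX+\bY)-\frac{h(\bX)+h(\bY)}2\ \ge\ \frac{rm}{2m+77r}.$$
\end{thm}

\begin{remark}
For the trivial group $r=1$, and Theorem \ref{thm:gap} covers the three settings of \cite{hat} with limit $\frac12$. It is not numerically stronger than \cite{hat} at all entropies, and for single variables without side information the error term in \cite{wang} has a better constant. Its point is the dependence on $\Gamma$.
\end{remark}

At high rates the inequality takes the full form \eqref{epi}.

\begin{thm}\label{thm:epi}
For every $\epsilon\in(0,1)$ there is a constant $K$, independent of $\Gamma$, with the following property. If $r>0$ and $\bX,\bY$ are sources with $h(\bX)\vee h(\bY)\ge Kr$, then
$$2^{\frac2r h(\bX+\bY)}\ \ge\ (1-\epsilon)\Big(2^{\frac2r h(\bX)}+2^{\frac2r h(\bY)}\Big).$$
\end{thm}

The next theorem gives matching examples, none of which uses side information.

\begin{thm}\label{thm:examples}
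Let $\rho>r$, where $r=0$ is allowed.
\begin{enumerate}
\item[(i)] There is $c_0=c_0(\Gamma,\rho)$ such that for all $c,d\ge c_0$ there are independent bounded stationary $\mZ$-valued fields $X,Y$ with $h(X)=c$, $h(Y)=d$ and
$$2^{\frac2\rho h(X+Y)}\le 2^{\frac2\rho c}+2^{\frac2\rho d}.$$
They are finite moving averages of i.i.d.\ fields, and they have the same law if $c=d$.
\item[(ii)] For every $c\ge0$ there is a bounded stationary $\mZ$-valued field $X$ with $h(X)=c$ and $h(X+X')-h(X)\le6\rho$.
\end{enumerate}
\end{thm}

The best function that can replace the $g$ of \cite{hat} on $\Gamma$ is
$$g_\Gamma(c)=\inf\{h(X+X')-h(X):\ h(X)=c\},$$
where $X$ ranges over stationary $\mZ$-valued fields with $H(X_e)<\infty$.

\begin{cor}\label{cor:g}
For every $c\ge0$,
$$\frac{c\wedge r}{79}\le g_\Gamma(c)\le c\wedge 6r,\qquad\text{and}\qquad\lim_{c\to\infty}g_\Gamma(c)=\frac r2 .$$
If $r>0$, the infimum of $h(X+Y)$ over independent fields of this kind with rates $c,d$ is $\frac r2\log(2^{2c/r}+2^{2d/r})+o(1)$ as $c\wedge d\to\infty$.
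\end{cor}

\begin{cor}\label{cor:zd}
The ring $\mZ[\Gamma]$ has no zero divisors if and only if $g_\Gamma(c)\to\frac12$ as $c\to\infty$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $\mZ[\Gamma]$ has no zero divisors, for every torsion-free countable amenable $\Gamma$;
\item[(b)] $g_\Gamma(1)>0$, for every torsion-free countable amenable $\Gamma$.
\end{enumerate}
\end{cor}

Known results on group rings evaluate the constant for elementary amenable groups, which include all virtually solvable groups.

\begin{cor}\label{cor:ea}
If $\Gamma$ has finite subgroups of unbounded order, then $g_\Gamma$ vanishes identically. If $\Gamma$ is elementary amenable and the orders of its finite subgroups have least common multiple $\ell<\infty$, then $g_\Gamma(c)\to\frac1{2\ell}$ as $c\to\infty$.
\end{cor}

\begin{remark}\label{rem:convex}
For the trivial group, the set of triples $(H(X+Y),H(X),H(Y))$ contains the origin. Binomial laws give points $(M+\frac12+o(1),M,M)$ with $M\to\infty$. If the closure were convex, giving these points weight $c/M$ would put $(c,c,c)$ in it. For $c>0$ this contradicts Theorem \ref{thm:gap}, and already Theorem 2 of \cite{hat}. The last part of Corollary \ref{cor:g} describes the true lower boundary of this set at high entropy, on every $\Gamma$ with $r>0$.
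\end{remark}

\section{Proof techniques}\label{techniques}

We first show that a random vector with entropy gap $\Delta$ lies, up to a controlled amount of entropy, in a subspace of dimension at most about $2\Delta$. For a stationary field, these subspaces can be chosen consistently over all finite windows. Consistency forces their dimension per site to be at least $r$ or to tend to zero, which gives Theorem \ref{thm:gap}. Theorem \ref{thm:epi} is then deduced using only the basic Shannon inequalities.

\subsection{Sums and fibres}

The first lemma is a standard description of the rate. In it, $U$ is the entire field of side information.

\begin{lemma}\label{lem:rate}
The limit defining $h(X|U)$ exists and equals $\inf_F H(X_F|U)/|F|$.
\end{lemma}
\begin{proof} See Appendix \ref{app:basic}. \end{proof}

A \emph{vector source} $\bA=(A|U)$ is a $\mZ^n$-valued random vector with discrete side information such that $H(\bA):=H(A|U)<\infty$. For $\bA=(A|U)$ and $\bB=(B|T)$, taken independent, define the sum and the \emph{fibre} by
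$$\bA+\bB=(A+B\,|\,U,T),\qquad \bA:\bB=(A\,|\,A+B,U,T).$$
Repeated symbols, as in $\bA+\bA$, stand for independent copies. For $\lambda\in[0,1]$ put
$$\Delta_\lambda(\bA,\bB)=H(\bA+\bB)-\lambda H(\bA)-(1-\lambda)H(\bB),\qquad \Delta=\Delta_{1/2}.$$
The same definitions apply to sources on $\Gamma$, with $h$ in place of $H$.

\begin{lemma}\label{lem:calc}
The following hold for vector sources, and for sources on $\Gamma$ with $h$ in place of $H$:
\begin{align}
H(\bA+\bB)&\ge H(\bA)\vee H(\bB),\label{ra}\\
H(\bA+\bB)+H(\bA:\bB)&=H(\bA)+H(\bB),\label{rb}\\
H\big((\bA_1:\bA_2)+(\bB_1:\bB_2)\big)&\le H\big((\bA_1+\bB_1):(\bA_2+\bB_2)\big),\label{rc}\\
H\big((\bA:\bB)+\bC\big)&\le H(\bA+\bC),\label{rd}\\
H(\bA+\bB+\bC)+H(\bC)&\le H(\bA+\bC)+H(\bB+\bC).\label{re}
\end{align}
\end{lemma}
\begin{proof} See Appendix \ref{app:basic}. \end{proof}

Inequality \eqref{re} is due to Kaimanovich and Vershik \cite{kv}. With \eqref{ra} it gives $H(\bA+\bA)\le2H(\bA+\bB)-H(\bB)$, that is,
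\begin{align}\label{self}
\Delta(\bA,\bA)\le2\Delta(\bA,\bB).
\end{align}
From \eqref{rc} and three uses of \eqref{rb} we get the fibring inequality of \cite{gmt,ggmt}, in the form
\begin{align}\label{fib}
\Delta_\lambda(\bA_1+\bA_2,\bB_1+\bB_2)+\Delta_\lambda(\bA_1:\bA_2,\bB_1:\bB_2)\le\Delta_\lambda(\bA_1,\bB_1)+\Delta_\lambda(\bA_2,\bB_2).
\end{align}

\subsection{EPI at all rates}

We use the following result \cite[Theorem 1.8]{ggmt}. For any two $\mF_2^k$-valued random variables $A,B$ there is a subspace $N\le\mF_2^k$ such that
\begin{align}\label{pfr}
\Delta(A,U_N)+\Delta(B,U_N)\le11\,\Delta(A,B),
\end{align}
where $U_N$ is uniform on $N$ and $\Delta$ is computed with independent summands in $\mF_2^k$.

Fix $0<\epsilon\le\frac12$. For independent $\mZ^n$-valued $X,Y$ of finite entropy, let
$$s(X,Y)=H(X+Y)+H(X-Y)-H(X)-H(Y).$$
Since $(X+Y,X-Y)$ determines $(X,Y)$, we have $s(X,Y)=I(X+Y;X-Y)$. The sum and the difference agree modulo $2$, so they share one bit per dimension if their residue is uniform. If the residue is far from uniform, \eqref{pfr} lets us pass to cosets of a sublattice. The next lemma iterates this. Its induction is modelled on \cite{gmt}, with $s$ used so that no constant factor is lost in front of the dimension.

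\begin{lemma}\label{lem:rect}
For every $\delta>0$, the set $\supp X\times\supp Y$ can be partitioned into product sets so that the following holds. If $\omega=P\times Q$ is the cell containing $(X,Y)$ and $V_\omega=\spn_\mQ(P-P)$, then
$$(1-\epsilon)\,\mE\dim V_\omega+\frac\epsilon{11}H(\omega)\le s(X,Y)+\delta.$$
\end{lemma}
\begin{proof} See Appendix \ref{app:gap}. \end{proof}

The difference can be removed by passing to fibres, for which sums and differences have the same entropy. For a vector source in $\mZ^n$ define
$$\Phi(\bX)=\inf_{V\le\mQ^n}\Big\{(1-\epsilon)\dim V+\frac\epsilon{11}H(\bX\bmod V)\Big\}.$$
The subspace $V$ may not depend on the side information.

\begin{lemma}\label{lem:dim}
For every $n$ and all vector sources $\bX,\bY$ in $\mZ^n$, we have $\Phi(\bX)\le(2+3\epsilon)\Delta(\bX,\bY)$.
\end{lemma}
\begin{proof} See Appendix \ref{app:gap}. \end{proof}

The group enters through two further lemmas. Let $k'_a(E)=\dim_\mQ\spn\{(\gamma a)|_E:\gamma\in\Gamma\}$.

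\begin{lemma}\label{lem:rank}
For $a\in\mZ[\Gamma]$, both $k_a(F_n)/|F_n|$ and $k'_a(F_n)/|F_n|$ tend to $\rk(a)$, and $k'_a(E)\ge\rk(a)|E|$ for every $E$.
\end{lemma}
\begin{proof} See Appendix \ref{app:basic}. \end{proof}

\begin{lemma}\label{lem:dich}
For a source $\bX=(X|U)$ on $\Gamma$, let $\bX_F=(X_F|U_F)$. Then
$$\liminf_{n\to\infty}\frac{\Phi(\bX_{F_n})}{|F_n|}\ \ge\ (1-\epsilon)r\ \wedge\ \frac\epsilon{11}h(\bX).$$
\end{lemma}
\begin{proof} See Appendix \ref{app:gap}. \end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:gap}}]
We may assume $h(\bX)=m$. Apply Lemma \ref{lem:dim} to $\bX_{F_n}$ and $\bY_{F_n}$, divide by $|F_n|$, and use Lemma \ref{lem:dich}. This gives
$$(2+3\epsilon)\Delta(\bX,\bY)\ge(1-\epsilon)r\wedge\frac{\epsilon m}{11}\qquad\text{for all }0<\epsilon\le\tfrac12 .$$
If $m\ge11r$, the choice $\epsilon=11r/(11r+m)$ yields $\Delta(\bX,\bY)\ge rm/(2m+55r)$. If $m<11r$, the choice $\epsilon=\frac12$ yields $\Delta(\bX,\bY)\ge m/77$. Both bounds are at least $rm/(2m+77r)$.
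\end{proof}

\subsection{EPI for unequal rates}

Over the reals, unequal entropies are handled by scaling and by adding Gaussian noise. Neither is available here. We show instead that a bound on $\Delta_{1/2}$ implies the right bound on every $\Delta_\lambda$. The proof studies near-minimizers of a penalized functional, as in \cite{ggmt}. It uses the fact that sums of near-minimizers are near-minimizers, as in the doubling method of Geng and Nair \cite{gn}.

\begin{lemma}\label{lem:soft}
Let $(\cG,+)$ be a commutative semigroup with a second binary operation $:$ and a function $H:\cG\to\mR$ satisfying \eqref{ra}, \eqref{rb} and \eqref{rc}. Let $\kappa=\inf_{A,B\in\cG}\Delta(A,B)$. Then
$$\Delta_\lambda(A,B)\ge\kappa\,h_2(\lambda)\qquad\text{for all }A,B\in\cG,\ \lambda\in[0,1].$$
\end{lemma}
\begin{proof} See Appendix \ref{app:soft}. \end{proof}

We combine this with the elementary identity
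\begin{align}\label{dual}
\max_{\lambda\in[0,1]}\Big\{\lambda c+(1-\lambda)d+\frac\rho2h_2(\lambda)\Big\}=\frac\rho2\log\big(2^{2c/\rho}+2^{2d/\rho}\big),\qquad\rho>0.
\end{align}

\begin{proof}[{\bf Proof of Theorem \ref{thm:epi}}]
Suppose the theorem fails for some $\epsilon$. Then there are groups $\Gamma_i$ with $r_i=r(\Gamma_i)>0$, and sources $\bX_i,\bY_i$ with rates $c_i\ge d_i$ and $c_i/r_i\to\infty$, that violate the inequality. For a source $\bA$ on $\Gamma_i$ let $H_i(\bA)=(h(\bA)-c_i)/r_i$. Then $H_i(\bX_i)=0\ge H_i(\bY_i)$ and
\begin{align}\label{viol}
1\le2^{2H_i(\bX_i+\bY_i)}<(1-\epsilon)\big(1+2^{2H_i(\bY_i)}\big).
\end{align}
Hence the sequences $H_i(\bY_i)$ and $H_i(\bX_i+\bY_i)$ are bounded.

Identify sources whose laws agree after relabelling the alphabet of the side information, so that $+$ is commutative and associative. Let $\cG$ consist of the sequences $(\bA_i)$, with $\bA_i$ a source on $\Gamma_i$, for which
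$$\inf_iH_i(\bA_i)>-\infty\qquad\text{and}\qquad\sup_iH_i(\bA_i+\bX_i)<\infty .$$
By \eqref{ra}, $H_i(\bA_i)$ is then bounded. The set $\cG$ contains $(\bY_i)$, and by \eqref{self} it contains $(\bX_i)$. It is closed under termwise sums by \eqref{ra} and \eqref{re}. It is then closed under termwise fibres by \eqref{rb} and \eqref{rd}.

Define $H$ on $\cG$ as the limit of $H_i(\bA_i)$ along a fixed nonprincipal ultrafilter. Each of \eqref{ra}--\eqref{rc} is unchanged when a constant is subtracted from all entropies, so $H$ satisfies them. Every element of $\cG$ has $h(\bA_i)/r_i\to\infty$, and therefore Theorem \ref{thm:gap} gives $\kappa\ge\frac12$. Lemma \ref{lem:soft} and \eqref{dual} now give $2^{2H(A+B)}\ge2^{2H(A)}+2^{2H(B)}$ on $\cG$. For $A=(\bX_i)$ and $B=(\bY_i)$ this contradicts the limit of \eqref{viol}.
\end{proof}

\subsection{Nearly extremal fields}

For a field $S$ and $a\in\mZ[\Gamma]$, let $Sa=\sum_\gamma S_\gamma\,(\gamma a)$. If $\Omega=\supp a$, then $(Sa)_F$ depends only on $S_{F\Omega^{-1}}$. When $S$ is wide binomial noise, the rate of $Sa$ grows no faster than that of a Gaussian with $\rk(a)$ dimensions per site.

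\begin{lemma}\label{lem:incr}
Let $\rho_1>\rk(a)$ and $b(t)=\rho_1/(2t\ln2)$. Let $S$ be an i.i.d.\ Binomial$(t,\frac12)$ field and $Z$ an independent i.i.d.\ Bernoulli$(\theta)$ field. For all sufficiently large integers $t$, the increment $h(Sa+Za)-h(Sa)$ is at most $b(t)$ if $\theta=\frac12$, and at most $2b(t)$ for every $\theta\in[0,1]$.
\end{lemma}
\begin{proof} See Appendix \ref{app:ex}. \end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:examples}(i)}]
Choose $a\ne0$ and $\rho_1$ with $\rk(a)<\rho_1<\rho$. For real $t\ge0$, let $S^t$ be the i.i.d.\ field whose entries are a Binomial$(\lfloor t\rfloor,\frac12)$ variable plus an independent Bernoulli$(\frac{t-\lfloor t\rfloor}2)$ variable. Put $u(t)=h(S^ta)$, so that $u(0)=0$.

The function $u$ is continuous. Indeed, for $t\le t'$ in one interval $[k,k+1]$, the fields can be coupled so that $S^{t'}-S^t$ is i.i.d.\ Bernoulli$(\frac{t'-t}2)$, whence $|u(t')-u(t)|\le h_2(\frac{t'-t}2)$. It also tends to infinity. Every $F$ contains at least $|F|/|\Omega|^2$ sites $x$ whose sets $x\Omega^{-1}$ are disjoint. The values of $S^ta$ at these sites are independent, and each has entropy at least $H(S^t_e)$.

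Given $c\ge d$, let $s\ge t$ be the first points at which $u$ equals $c$ and $d$. Then $t\to\infty$ as $d\to\infty$. Let $X$ and $Y$ be independent with the laws of $S^sa$ and $S^ta$. Add the Bernoulli fields that make up $Y$ to $X$ one at a time. By \eqref{re}, the fractional part of $S^s$ can only decrease each increment. Lemma \ref{lem:incr} therefore gives, for large $t$ and uniformly in $s\ge t$,
$$h(X+Y)-c\le\sum_{i=0}^{\lfloor t\rfloor-1}b(\lfloor s\rfloor+i)+2b(\lfloor s\rfloor+\lfloor t\rfloor)\le\big(1+O(1/t)\big)\frac{\rho_1}2\log\Big(1+\frac ts\Big).$$
In the same way,
$$c-d\le u(s)-u(\lfloor t\rfloor)\le\frac{\rho_1}2\log\frac st+O(1/t),$$
so that $t/s\le(1+O(1/t))\,2^{-2(c-d)/\rho}$. Since $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$ and $x\ge0$, we obtain
$$h(X+Y)-c\le\big(1+O(1/t)\big)\frac{\rho_1}2\log\big(1+2^{-2(c-d)/\rho}\big).$$
For large $d$ the coefficient of the logarithm is at most $\rho/2$, which is the claim.
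\end{proof}

The threshold $c_0$ depends on the coefficients of $a$. To reach a prescribed rate, we lower the rate of these examples while keeping their gap of order $\rho$. We use the triangle inequality \cite[Lemma 1.1(i)]{gmt}: if $A,B,C$ are finitely supported and $C$ is independent of the pair $(A,B)$, then
\begin{align}\label{tri}
H(A-B)\le H(A+C)+H(B+C)-H(C).
\end{align}
Here $A$ and $B$ may be dependent.

\begin{proof}[{\bf Proof of Theorem \ref{thm:examples}(ii)}]
Part (i) gives a bounded field $Y=Sa$ with $\rk(a)<\rho$, $h(Y)\ge c$ and $\sigma:=h(Y+Y')-h(Y)\le\rho/2$. If $c\le3\sigma$, any bounded i.i.d.\ field of rate $c$ will do, because its gap is at most $c$. Assume $c>3\sigma$.

Let $\eta_j=h(Y|Y\bmod2^j)=h(Y)-h(Y\bmod2^j)$. Then $\eta_0\ge c$, and $\eta_j=0$ for large $j$. The vector $Y_F$ lies in the lattice $\Lambda=\mZ^F\cap\spn\{(\gamma a)|_F:\gamma\in\Gamma\}$, which has rank $k'_a(F)$. Two points of $\Lambda$ that agree modulo $2^j$ differ by an element of $2^j\Lambda$. So, given $Y_F\bmod2^j$, there are at most $2^{k'_a(F)}$ values of $Y_F\bmod2^{j+1}$. By Lemma \ref{lem:rank}, $\eta_j-\eta_{j+1}\le\rho$. We can thus fix $j$ with
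$$c-3\sigma-\rho\le\eta_j\le c-3\sigma .$$

Let $R=Y\bmod2^j$, and let $\tilde Y$ be a conditionally independent copy of $Y$ given the entire field $R$. The field $D=Y-\tilde Y$ is stationary, bounded and divisible by $2^j$. By Lemma \ref{lem:rate},
$$H(D_F)\ge H(Y_F|\tilde Y,R)=H(Y_F|R)\ge\eta_j|F|,$$
so $h(D)\ge\eta_j$.

Take copies $Y',Y''$ of $Y$ and $D'$ of $D$, independent of each other and of $(Y,\tilde Y)$. Apply \eqref{tri} on finite windows with $A=Y'+Y$, $B=\tilde Y$ and $C=Y''$, and then use \eqref{re}:
$$h(Y'+D)\le h(Y+Y'+Y'')+\sigma\le h(Y)+3\sigma .$$
Another use of \eqref{re} gives $h(Y'+D+D')\le h(Y)+6\sigma$. If $Q$ is $D$ or $D+D'$, then $Y'+Q$ determines $Y'\bmod2^j$, and the chain rule gives $h(Y'+Q)\ge h(R)+h(Q)$. Hence
$$h(D)\le\eta_j+3\sigma\le c,\qquad h(D+D')\le\eta_j+6\sigma .$$

Finally, choose an integer $M$ and an independent i.i.d.\ field $\xi$ with values in $\{0,\dots,M-1\}$ and rate $c-h(D)$. The field $X=MD+\xi$ determines $D$ and $\xi$ site by site, so $h(X)=c$. Moreover,
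$$h(X+X')-c\le h(D+D')+2\big(c-h(D)\big)-c\le6\sigma+c-\eta_j\le9\sigma+\rho\le6\rho .\qedhere$$
\end{proof}

\subsection{The optimal constant}

\begin{proof}[{\bf Proof of Corollary \ref{cor:g}}]
The lower bound and $\liminf g_\Gamma(c)\ge r/2$ follow from Theorem \ref{thm:gap}, or from \eqref{ra} if $r=0$. The upper bound follows from $h(X+X')\le2h(X)$ and Theorem \ref{thm:examples}(ii). Theorem \ref{thm:examples}(i) with $c=d$ gives $\limsup g_\Gamma(c)\le\rho/2$ for every $\rho>r$. The last statement follows from Theorems \ref{thm:epi} and \ref{thm:examples}(i), since the quantity in \eqref{dual} is $\frac12$-Lipschitz in $\rho$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:zd}}]
A nontrivial linear relation among the translates of $a$ is the same as an equation $ba=0$ with $0\ne b\in\mZ[\Gamma]$. Hence $r=1$ exactly when there are no zero divisors. By Corollary \ref{cor:g}, this proves the first statement and shows that (a) implies (b).

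Suppose that a torsion-free $\Gamma$ has zero divisors, so that $k_a(E)<|E|$ for some $a\ne0$ and some $E$. The direct sum $\Gamma_\infty$ of countably many copies of $\Gamma$ is countable, amenable and torsion-free. In it, $k_{a^{\otimes n}}(E^n)=k_a(E)^n$ for every $n$. Thus $r(\Gamma_\infty)=0$ and $g_{\Gamma_\infty}(1)=0$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:ea}}]
If $a$ is the indicator of a finite subgroup $N$, then $k_a(N)=1$ and $r\le1/|N|$. This gives the first statement.

For the second we show that $r=1/\ell$. By Linnell's theorem \cite{linnell}, all von Neumann ranks over such a group lie in $\frac1\ell\mZ$. A nonzero element has positive von Neumann rank, so $r\ge1/\ell$.

For the converse, suppose first that $\Gamma$ has no nontrivial finite normal subgroup. By \cite{klm}, the classical quotient ring of $\mQ[\Gamma]$ is a ring of $\ell\times\ell$ matrices over a division ring. So $\mQ[\Gamma]$ contains a direct sum of $\ell$ nonzero left ideals. Choose a nonzero $a_i\in\mZ[\Gamma]$ in each, and let $\Omega$ be the union of their supports. Then $\sum_ik_{a_i}(F_n)\le|F_n\Omega|$, and some $a_i$ has rank at most $1/\ell$. In general, let $N$ be the largest finite normal subgroup. The preceding case applies to $\Gamma/N$, whose least common multiple is $\ell/|N|$. The pullback to $\Gamma$ of $a\in\mZ[\Gamma/N]$ has rank at most $\rk(a)/|N|$, as one sees by taking $E$ to be a union of cosets of $N$. Hence $r\le1/\ell$.
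\end{proof}

\section{Open problems}\label{open}

\subsection{Torsion-free groups}
Kaplansky's conjecture has recently been disproved in positive characteristic; see \cite{lm}, where characteristic zero is listed as open. To our knowledge it is open over $\mZ$ even for amenable groups. By Corollary \ref{cor:zd}, that case would follow from any positive lower bound on the gap of fields of rate one bit, even a bound that depends on the group. Is there a proof of such a bound that uses the absence of torsion, but no ordering of $\Gamma$?

\subsection{Finite rates}
The proof of Theorem \ref{thm:epi} is by compactness and gives no explicit $K$. The constants in Corollary \ref{cor:g} are not optimized. That corollary suggests a scaling law: is $g_\Gamma(c)=r\,g_{\{e\}}(c/r)$ whenever $r>0$?

\appendices

\section{Rates and ranks}\label{app:basic}

We use Shearer's inequality. If $f$ is a monotone submodular set function with $f(\emptyset)=0$, and finitely many sets $E_i$ cover each point of a set $G$ at least $m$ times, then $mf(G)\le\sum_if(E_i)$. The translates $\gamma E$ with $\gamma\in GE^{-1}$ cover each point of $G$ exactly $|E|$ times.

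\begin{proof}[{\bf Proof of Lemma \ref{lem:rate}}]
Fix $F\subset E$, and let $G_n=\{x\in F_n:xF^{-1}E\subset F_n\}$. Then $|F_n\setminus G_n|=o(|F_n|)$. For $\gamma\in G_nF^{-1}$ we have $\gamma E\subset F_n$, and so $H(X_{\gamma F}|U_{F_n})\le H(X_F|U_E)$. Shearer's inequality gives
$$H(X_{F_n}|U_{F_n})\le\frac{|F_nF^{-1}|}{|F|}H(X_F|U_E)+|F_n\setminus G_n|\,H(X_e|U_e).$$
Divide by $|F_n|$, let $n\to\infty$, and then let $E$ increase to $\Gamma$. Since $H(X_F|U_F)<\infty$, martingale convergence gives $H(X_F|U_E)\to H(X_F|U)$. The upper limit is therefore at most $\inf_FH(X_F|U)/|F|$. Every term $H(X_{F_n}|U_{F_n})/|F_n|$ is at least this infimum.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:calc}}]
Condition throughout on all the side information of the sources named. Then \eqref{ra} follows from $H(A+B)\ge H(A+B|B)$, and \eqref{rb} is the chain rule for $(A+B,A)$. Inequality \eqref{rc} says that
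$$H(A_1+B_1\,|\,A_1+A_2,\,B_1+B_2)\le H(A_1+B_1\,|\,A_1+A_2+B_1+B_2),$$
and \eqref{rd} says that $H(A+C|A+B)\le H(A+C)$. Both hold because conditioning reduces entropy. Inequality \eqref{re} is the data processing inequality $I(A;A+B+C)\le I(A;A+C)$. For sources on $\Gamma$, restriction to $F_n$ commutes with sums and fibres, and we pass to the limit.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:rank}}]
Consider the matrix with entry $a(\gamma^{-1}x)$ in row $\gamma$ and column $x$. Then $k_a(E)$ is the rank of the rows in $E$, and $k'_a(E)$ is the rank of the columns in $E$. Both functions are monotone, submodular and invariant under left translation. For either one, Shearer's inequality gives $|E|f(F_n)\le|F_nE^{-1}|f(E)$, so $f(F_n)/|F_n|\to\inf_Ef(E)/|E|$.

Let $\Omega=\supp a$. The rows in $F_n$ are supported on the columns in $F_n\Omega$, and the columns in $F_n$ are supported on the rows in $F_n\Omega^{-1}$. Hence both ranks differ by $o(|F_n|)$ from the rank of the $F_n\times F_n$ submatrix, and the two limits agree.
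\end{proof}

\section{EPI at all rates}\label{app:gap}

\begin{proof}[{\bf Proof of Lemma \ref{lem:rect}}]
Suppose first that both supports are finite. We prove the bound with $\delta=0$, by induction on $|\supp X|+|\supp Y|$. Translate $X$ and $Y$ so that both supports contain $0$. Let $\Lambda$ be the group that the supports generate, and let $k$ be its rank. If $k=0$, the partition with one cell works.

Let $\bar X,\bar Y$ be the images of $X,Y$ in $\Lambda/2\Lambda\cong\mF_2^k$. For a subspace $M\le\mF_2^k$ put
$$f(M)=\tfrac12\big(H(\bar X\bmod M)+H(\bar Y\bmod M)\big).$$
Each of $X+Y$ and $X-Y$ determines $\bar X+\bar Y$, so $s(X,Y)\ge H(\bar X+\bar Y)\ge f(0)$. Choose $M$ to minimize $f(M)+(1-\epsilon)\dim M$. If $M=\mF_2^k$, then $f(0)\ge(1-\epsilon)k$, and again one cell suffices.

Otherwise, let $\pi:\Lambda\to\mF_2^k/M$ be the quotient map and let $t=\Delta(\pi X,\pi Y)$. Take the subspace $N=M'/M$ given by \eqref{pfr} for $\pi X$ and $\pi Y$. For any $A$ we have $\Delta(A,U_N)=H(A\bmod N)+\frac12(\dim N-H(A))$, so \eqref{pfr} becomes
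$$2f(M')+\dim N\le f(M)+11t .$$
The minimality of $M$ and the assumption $\epsilon\le\frac12$ give
$$f(M)\le f(M')+(1-\epsilon)\dim N\le(1-\epsilon)\big(2f(M')+\dim N\big)\le(1-\epsilon)f(M)+11t .$$
Since $H(\pi X,\pi Y)=2f(M)$, it follows that
\begin{align}\label{cost}
\frac\epsilon{11}H(\pi X,\pi Y)\le2t .
\end{align}
For both signs, the chain rule gives $H(X\pm Y)\ge H(\pi X+\pi Y)+H(X\pm Y|\pi X,\pi Y)$. Therefore
\begin{align}\label{split}
s(X,Y)\ge2t+\mE\,s(X^*,Y^*),
\end{align}
where $X^*,Y^*$ have the conditional laws of $X,Y$ given $(\pi X,\pi Y)$. They are still independent.

The map $\pi$ vanishes at $0$ but not on all of $\supp X\cup\supp Y$. So one of $\pi X,\pi Y$ is nonconstant, and every pair $(X^*,Y^*)$ has smaller total support. Partition first according to $(\pi X,\pi Y)$, and refine each cell by the induction hypothesis. Then \eqref{cost}, \eqref{split} and $H(\omega)=H(\pi X,\pi Y)+H(\omega|\pi X,\pi Y)$ give the bound.

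For general supports, fix a finite set $B\subset\mZ^n$. Let $T_1=X$ if $X\notin B$, and let $T_1$ be a dummy symbol otherwise. Define $T_2$ from $Y$ in the same way. As $B$ increases to $\mZ^n$, the entropy $\tau=H(T_1,T_2)$ tends to $0$. Given $(T_1,T_2)$, the variables $X,Y$ are independent and finitely supported, and the average of $s$ over these conditional laws is at most $s(X,Y)+\tau$. Partition according to $(T_1,T_2)$ and refine by the finite case. The total error is at most $2\tau$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:dim}}]
Let $\bX_j$ and $\bY_j$ be the sums of $2^j$ independent copies of $\bX$ and $\bY$. Put
$$D_j=\Delta(\bX_j,\bY_j),\qquad q_j=\Delta(\bX_j:\bX_j,\ \bY_j:\bY_j),\qquad D=D_0 .$$
These numbers are nonnegative, and $D_{j+1}+q_j\le2D_j$ by \eqref{fib}. We claim that some $j$ has
$$D_j\le D\qquad\text{and}\qquad q_j\le(1+\epsilon)D .$$
If $D=0$, take $j=0$. If $D>0$, then $D_j\le D$ and $q_j>(1+\epsilon)D$ imply $D_{j+1}<D_j-\epsilon D$. This cannot continue forever, which proves the claim.

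Fix such a $j$. Write $\bA=\bX_j:\bX_j=(A|U)$ and $\bB=\bY_j:\bY_j=(B|T)$. By construction, $B=Y_1$ and $T=(Y_1+Y_2,T_1,T_2)$, where $(Y_1,T_1)$ and $(Y_2,T_2)$ are i.i.d. Since $T$ contains $Y_1+Y_2$, and the two pairs can be exchanged,
$$H(A-Y_1|U,T)=H(A+Y_2|U,T)=H(A+Y_1|U,T).$$
So the average of $s$ over the conditional laws of $(A,B)$ given $(U,T)$ is $2q_j$. Apply Lemma \ref{lem:rect} to each of these laws. We obtain a random cell $\omega$ and a subspace $V$, determined by $(U,T,\omega)$, with
\begin{align}\label{avg}
(1-\epsilon)\,\mE\dim V+\frac\epsilon{11}H(\omega|U,T)\le2(1+\epsilon)D+\delta .
\end{align}
Given $(U,T,\omega)$, the vector $A$ lies in one coset of $V$.

Let $\bZ$ be a further independent copy of $\bX_j$, with vector $Z$. Condition on $(U,T,\omega)$ and on the side information of $\bZ$. Then $Z$ and $A$ are independent and $Z+A$ determines $Z\bmod V$, so $H(Z+A)\ge H(Z\bmod V)+H(A)$. Averaging, and using $H(A|U,T,\omega)\ge H(\bA)-H(\omega|U,T)$, we get
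$$\mE_V\,H(\bZ\bmod V)\le H(\bZ+\bA)-H(\bA)+H(\omega|U,T).$$
By \eqref{rd}, \eqref{rb} and \eqref{self},
$$H(\bZ+\bA)-H(\bA)\le2H(\bX_j+\bX_j)-2H(\bX_j)=2\Delta(\bX_j,\bX_j)\le4D .$$
For each fixed $V$ we also have $H(\bX\bmod V)\le H(\bZ\bmod V)$, because $\bZ$ is a sum of independent copies of $\bX$. Together with \eqref{avg}, this gives
$$\Phi(\bX)\le\mE_V\Big[(1-\epsilon)\dim V+\frac\epsilon{11}H(\bX\bmod V)\Big]\le\Big(2+2\epsilon+\frac{4\epsilon}{11}\Big)D+\delta .$$
Now let $\delta\to0$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:dich}}]
Write $\alpha=1-\epsilon$ and $\beta=\epsilon/11$. For $V\le\mQ^F$ let
$$\varphi_F(V)=\alpha\dim V+\beta H(X_F\bmod V\,|\,U),$$
where we condition on the entire field $U$. Then $\Phi(\bX_F)\ge\inf_V\varphi_F(V)$.

\emph{The infimum is attained.} Take a minimizing sequence $V_i$. Since $\mQ^F$ is countable, we may assume that the indicators of the $V_i$ converge pointwise. The limit is the indicator of a subspace $V$. For large $i$, the space $V_i$ contains a basis of $V$, so $\dim V\le\dim V_i$. If $p$ is the conditional law of $X_F$ given $U$, then $p(x+V_i)\to p(x+V)$ and $0\le-\log p(x+V_i)\le-\log p(x)$. Dominated convergence gives $H(X_F\bmod V_i|U)\to H(X_F\bmod V|U)$. Hence $V$ is a minimizer.

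\emph{A consistent choice of minimizers.} Regard $w\in\mQ[\Gamma]$ as the linear form $\langle w,X\rangle=\sum_xw(x)X_x$. For a finite-dimensional space $W\le\mQ[\Gamma]$ define
$$\psi(W)=\alpha\dim W-\beta H\big((\langle w,X\rangle)_{w\in W}\,\big|\,U\big).$$
If $W$ is the annihilator of $V$ among the forms supported on $F$, then $\varphi_F(V)=\alpha|F|-\psi(W)$. The function $\psi$ does not refer to $F$, and it is invariant under left translation. By submodularity of entropy,
\begin{align}\label{super}
\psi(W+W')+\psi(W\cap W')\ge\psi(W)+\psi(W').
\end{align}
So the maximizers of $\psi$ among spaces supported on $F$ are closed under sums, and there is a largest one, $W_F$. By uniqueness, $W_{\gamma F}=\gamma W_F$.

If $E\subset F$, then $\psi(W_E\cap W_F)\le\psi(W_E)$. By \eqref{super}, $\psi(W_E+W_F)\ge\psi(W_F)$, and hence $W_E\subset W_F$. Let $V_F\le\mQ^F$ be the annihilator of $W_F$. It minimizes $\varphi_F$, and
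\begin{align}\label{consistent}
V_{\gamma F}=\gamma V_F,\qquad v|_E\in V_E\ \text{ whenever }v\in V_F\text{ and }E\subset F .
\end{align}

\emph{The dichotomy.} If $\dim V_F\ge r|F|$ for every $F$, then $\Phi(\bX_F)\ge\alpha r|F|$ and we are done. Otherwise fix $E$ with $\dim V_E<r|E|$, and put $F^\circ=\{x\in F:xE^{-1}E\subset F\}$. We claim that no nonzero $v\in V_F$ is supported on $F^\circ$.

Suppose there is one. Clear its denominators and extend it by zero to an element $a\in\mZ[\Gamma]$. A translate $\gamma E$ that meets $F^\circ$ is contained in $F$, and then $a|_{\gamma E}\in V_{\gamma E}$ by \eqref{consistent}. On every other translate, $a$ vanishes. Thus $(\gamma^{-1}a)|_E\in V_E$ for all $\gamma\in\Gamma$. Lemma \ref{lem:rank} gives
$$\rk(a)|E|\le k'_a(E)\le\dim V_E<r|E|,$$
which contradicts the definition of $r$.

By the claim, $X_F$ is determined by $X_F\bmod V_F$ together with $X_{F\setminus F^\circ}$. With Lemma \ref{lem:rate}, we conclude that
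$$\Phi(\bX_F)\ge\beta H(X_F\bmod V_F\,|\,U)\ge\beta\big(|F|\,h(\bX)-|F\setminus F^\circ|\,H(X_e|U_e)\big).$$
Since $|F_n\setminus F_n^\circ|=o(|F_n|)$, the lemma follows.
\end{proof}

\section{EPI for unequal rates}\label{app:soft}

\begin{proof}[{\bf Proof of Lemma \ref{lem:soft}}]
By continuity in $\lambda$, we may assume that $\lambda=p/2^m$ and $1-\lambda=q/2^m$ with positive integers $p,q,m$. Let $\mu=\inf_{A,B}\Delta_\lambda(A,B)\ge0$. We write $kA$ for the $k$-fold sum in $\cG$.

Let $L$ be a function of a tuple $T$ that is a nonnegative combination of $\Delta$ and $\Delta_\lambda$, evaluated at pairs of entries of $T$. Inequality \eqref{fib} uses only \eqref{rb} and \eqref{rc}, and it gives $L(T+T')+L(T:T')\le L(T)+L(T')$. Hence the \emph{excess} $L-\inf L$ is subadditive under $+$. Taking $L=\Delta$, $T=(A,B)$ and $T'=(B,A)$, we find that $\Delta(A+B,A+B)-\kappa\le2(\Delta(A,B)-\kappa)$. Therefore $\inf_C\Delta(C,C)=\kappa$.

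Fix $\delta>0$. Choose $A_0,B_0,C_0$ with $\Delta_\lambda(A_0,B_0)\le\mu+\delta$ and $\Delta(C_0,C_0)\le\kappa+\delta$. Then choose $\theta>0$ so small that $\theta\Delta(A_0,C_0)+\theta\Delta(B_0,C_0)\le\delta$. The function
$$L(A,B,C)=\Delta_\lambda(A,B)+\Delta(C,C)+\theta\Delta(A,C)+\theta\Delta(B,C)$$
has $\inf L\le\mu+\kappa+3\delta$. Let $J>m\vee(16/\theta)$ be an integer, and choose $(A,B,C)$ with excess at most $2^{-J}\delta$. For $1\le k\le2^J$, subadditivity gives $L(kA,kB,kC)\le\mu+\kappa+4\delta$. The four terms of $L$ are at least $\mu,\kappa,0,0$, respectively. So for these $k$,
\begin{align}\label{three}
\Delta_\lambda(kA,kB)\le\mu+4\delta,\qquad H(2kC)-H(kC)\le\kappa+4\delta,\qquad\Delta(kA,kC)\vee\Delta(kB,kC)\le\frac{4\delta}\theta .
\end{align}
The second bound telescopes to $H(2^JC)-H(C)\le J(\kappa+4\delta)$. The third bound and \eqref{ra} give $|H(kA)-H(kC)|\le8\delta/\theta$, and likewise for $B$. Define the nondecreasing functions $\alpha(t)=H(\lfloor2^t\rfloor A)$ and $\beta(t)=H(\lfloor2^t\rfloor B)$ on $[0,J]$. Since $16/\theta<J$, we have shown that
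\begin{align}\label{slow}
\alpha(J)-\alpha(0)\le J(\kappa+5\delta),\qquad\beta(J)-\beta(0)\le J(\kappa+5\delta).
\end{align}

By the definition of $\kappa$ and induction on $m$, the value of $H$ at a sum of $2^m$ elements exceeds its average over those elements by at least $m\kappa$. For $t\in[m,J]$, apply this to $p$ copies of $\lfloor2^t/p\rfloor A$ and $q$ copies of $\lfloor2^t/q\rfloor B$. These use at most $k=\lfloor2^t\rfloor$ copies each of $A$ and $B$, so \eqref{ra} gives
$$H(kA+kB)\ge\lambda\,\alpha(t-\log p)+(1-\lambda)\beta(t-\log q)+m\kappa .$$
With the first bound in \eqref{three}, this yields
$$\mu+4\delta\ge m\kappa-\lambda\big[\alpha(t)-\alpha(t-\log p)\big]-(1-\lambda)\big[\beta(t)-\beta(t-\log q)\big].$$
For $0\le x\le m$, monotonicity gives $\int_m^J[\alpha(t)-\alpha(t-x)]\,dt\le x\,(\alpha(J)-\alpha(0))$, and the same holds for $\beta$. Averaging over $t\in[m,J]$ and using \eqref{slow}, we obtain
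$$\mu+4\delta\ge m\kappa-\frac J{J-m}(\kappa+5\delta)\big(\lambda\log p+(1-\lambda)\log q\big).$$
The last factor equals $m-h_2(\lambda)$. Letting $J\to\infty$ and then $\delta\to0$ gives $\mu\ge\kappa h_2(\lambda)$.
\end{proof}

\section{Nearly extremal fields}\label{app:ex}

\begin{proof}[{\bf Proof of Lemma \ref{lem:incr}}]
Choose $E$ with $k_a(E)<\rho_1|E|$, and let $N=\{z\in\mR^E:za=0\}$. The orthogonal projection onto $N^\perp$ has trace $k_a(E)$. So some coordinate vector has a projection $\bar v$ with $\|\bar v\|_2^2<\rho_1$. After translating $E$, we may assume that it is the coordinate vector $\mathbf 1_e$. The space $N$ has a basis of integer vectors. Expand $\bar v-\mathbf 1_e\in N$ in this basis, and round each coefficient up or down at random, preserving its mean. This produces a bounded random vector $v\in\mZ^E$, which we take independent of $S$ and $Z$, with
$$va=a\qquad\text{and}\qquad\mE v=\bar v .$$

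Let $\Omega=\supp a$. By repeated use of \eqref{re},
$$H\big((Sa+Za)_F\big)-H\big((Sa)_F\big)\le\sum_{\gamma\in F\Omega^{-1}}I\big(Z_\gamma\,;\,(Sa+Z_\gamma\,\gamma a)_F\big).$$
We have $Sa+Z_ea=(S+Z_ev)a$. By stationarity and data processing, each term is therefore at most
$$I(\theta):=I(Z_e\,;\,S_E+Z_ev).$$
Hence the increment of the rate is at most $I(\theta)$. This function is nonnegative and concave in $\theta$, so $I(\theta)\le2I(\frac12)$. It remains to show that $I(\frac12)\le b(t)$ for large $t$.

Let $p_0$ and $p_1$ be the laws of $S_E$ and $S_E+v$, and let $\zeta=(p_1-p_0)/(p_1+p_0)$ on the union of their supports. Then
$$I(\tfrac12)=\sum_w\frac{p_0(w)+p_1(w)}2\Big[1-h_2\Big(\frac{1+\zeta(w)}2\Big)\Big].$$
The bracket is at most $1$, and it equals $\zeta^2/(2\ln2)+O(\zeta^4)$. Write $y=w-\frac t2(1,\dots,1)$. By Hoeffding's inequality, the terms with $\|y\|_\infty>t^{0.6}$ contribute $o(1/t)$.

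Consider the remaining terms. The binomial masses at $k-1$ and $k$ have ratio $k/(t-k+1)$, which is $1+\frac4t(k-\frac t2)+O(t^{-0.8})$ when $|k-\frac t2|\le t^{0.6}+O(1)$. Since $v$ is bounded,
$$\frac{p_1(w)}{p_0(w)}=\mE\,\frac{p_0(w-v)}{p_0(w)}=1+\frac4t\langle\bar v,y\rangle+O(t^{-0.8}),$$
with constants depending only on $E$ and the bound on $v$. It follows that $\zeta^2=4t^{-2}\langle\bar v,y\rangle^2+O(t^{-1.2})$ and $\frac12(p_0+p_1)=p_0\,(1+O(t^{-0.4}))$. Under $p_0$, the mean of $\langle\bar v,y\rangle^2$ is $\frac t4\|\bar v\|_2^2$. We conclude that
$$I(\tfrac12)\le\frac{\|\bar v\|_2^2}{2t\ln2}+o(1/t),$$
which is at most $b(t)$ for large $t$.
\end{proof}

\end{document}
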